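\documentclass{siamltex}
\usepackage{amsfonts}
\usepackage{amsmath}

\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\PP}{{\mathbb{P}}}
\newcommand{\dd}{{\rm d}}
\newcommand{\hk}{{\widehat\kappa}}
\newcommand{\hc}{{\widehat c}}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{The worst-case error of Krylov approximations to completely monotonic
functions of Kronecker sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the approximation of $f({\cal A})b$ from a tensor product of polynomial Krylov
subspaces of order $m$. Here $\cal A$ is a positive definite Kronecker sum of $d$ Hermitian
matrices with spectra in intervals of a common length, $b$ has rank one, and $f$ is completely
monotonic. We determine the worst-case error up to an absolute constant, which is independent of
$f$, $d$, $m$ and the intervals. No deterministic algorithm that uses fewer than $m$ products
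with each summand has a worst-case error of smaller order. For two summands and power functions,
our result replaces the convergence estimate of Benzi and Simoncini by the exact order of the
worst-case error.
\end{abstract}

\section{Introduction}
This paper is concerned with Krylov subspace approximations to
\begin{equation}\label{eqn:main}
f({\cal A})b,\qquad
{\cal A}=\sum_{j=1}^d I\otimes\cdots\otimes M_j\otimes\cdots\otimes I,\qquad
b=b_1\otimes\cdots\otimes b_d,
\end{equation}
where the $M_j$ are Hermitian, the $b_j$ are unit vectors, and $f$ is a Laplace--Stieltjes
function, that is,
\begin{equation}\label{eqn:LS}
f(x)=\int_{[0,\infty)} e^{-\tau x}\,\dd\alpha(\tau),\qquad x>0,
\end{equation}
for a nonnegative measure $\alpha$. By Bernstein's theorem \cite{Widder}, these are exactly the
completely monotonic functions on $(0,\infty)$. Separable differential operators on tensor grids
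lead to (\ref{eqn:main}), with $f$ an exponential for diffusion problems and a negative power for
fractional ones.

Benzi and Simoncini \cite{BS} approximate (\ref{eqn:main}) by a vector $x_m^\otimes$ obtained from
one Krylov subspace of dimension $m$ for each summand. Their main theorem treats $d=2$, $M_1=M_2$
positive definite, $b_1=b_2$ and $\dd\alpha=\tau^{-\gamma}\dd\tau$ with $\gamma>0$. It states that,
for large $m$ and $\hk$,
\begin{equation}\label{eqn:BS}
\|f({\cal A})b-x_m^\otimes\|={\cal O}\big(\exp(-2m/\sqrt{\hk})\big),\qquad
\hk=\frac{\lambda_{\max}(M_1)+\lambda_{\min}(M_1)}{2\lambda_{\min}(M_1)} .
\end{equation}

For $f(x)=1/x$ the method had already been analyzed in \cite{SD} for $d=2$, and in \cite{KT,BKT}
for general $d$; see also \cite{Casulli}. The estimates for general $d$ add up one contribution
from each summand. For $d=2$ and general $f$, Kressner \cite{Kressner} bounded the error by that of
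a bivariate polynomial approximation problem, which yields geometric rates for analytic functions.
Massei and Robol \cite{MR} obtained upper bounds for Laplace--Stieltjes and Cauchy--Stieltjes
functions, again for $d=2$, using rational Krylov subspaces with suitable poles. For a single matrix
and Cauchy--Stieltjes functions, the Lanczos method is known to be optimal on each instance up to a
factor depending on the condition number \cite{Schweitzer,CP}. We are not aware of a result that
identifies the order of the worst-case error of $x_m^\otimes$ for the class (\ref{eqn:LS}), or its
dependence on $d$.

We settle both questions. Suppose that the spectrum of $M_j$ lies in $[a_j,a_j+w]$, with $w>0$ and
$\lambda:=a_1+\cdots+a_d>0$. Cut the interval $[\lambda,\lambda+dw]$, which contains the spectrum of
$\cal A$, into the $d$ pieces $J_k=[\lambda+(k-1)w,\lambda+kw]$, and set
\begin{equation}\label{eqn:W}
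W_m=\max_{1\le k\le d}\ \sqrt{k}\ \min_{\deg p<m}\ \max_{x\in J_k}|f(x)-p(x)| .
\end{equation}
Let ${\cal E}_m$ be the supremum of $\|f({\cal A})b-x_m^\otimes\|$ over all such matrices, of any
size, and all unit vectors $b_j$. Our main result, Theorem~\ref{th:main}, is that
$$
W_m\le{\cal E}_m\le C\,W_m
$$
for every Laplace--Stieltjes function and all $d$, $m$, $\lambda$, $w$, with an absolute constant
$C$. The lower bound also applies to every deterministic algorithm that multiplies each $M_j$ by
fewer than $m$ vectors. For $f(x)=x^{-\sigma}$ with $\sigma>0$ it follows that, up to factors
depending only on $\sigma$, the worst-case error equals
$$
\lambda^{-\sigma}\Big(1+\frac{m}{\sqrt{\hk}}\Big)^{\sigma-1}
\Big(\frac{\sqrt{\hk}-1}{\sqrt{\hk}+1}\Big)^m
\min\Big\{d,\,1+\frac{\lambda}{mw}\Big\}^{1/2},\qquad \hk=1+\frac w\lambda .
$$
In particular, the number of summands enters only through $\lambda$ as long as $\lambda\le mw$.

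For small $d$ the upper bound is fairly elementary, and we prove it with $2d$ in place of $C$. The
difficulty is uniformity in $d$. It holds because a summand can contribute to the error only if $b_j$
has weight away from the lower end of the spectrum, and such weight damps the contributions of all
the other summands. Our value of $C$ is large, and we have not tried to optimize it.

The paper is organized as follows. Section~\ref{sec:proj} describes the method and recalls some facts
on polynomial approximation. Section~\ref{sec:exp} deals with the exponential function. The main
theorem is proved in section~\ref{sec:cm} and is applied to power functions in section~\ref{sec:pow}.
Section~\ref{sec:con} contains our conclusions, and one technical proof is deferred to the appendix.

\section{Approximation by projection}\label{sec:proj}
Norms are Euclidean, arithmetic is exact, and $\PP_{m-1}$ denotes the polynomials of degree less than
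$m$. Let the columns of $V_j$ be an orthonormal basis of
$K_m(M_j,b_j)=\{p(M_j)b_j:p\in\PP_{m-1}\}$, and let $T_j=V_j^*M_jV_j$. With
${\cal V}=V_1\otimes\cdots\otimes V_d$ and $\cal T$ the Kronecker sum of the $T_j$, the approximation
of \cite{BS} is
$$
x_m^\otimes={\cal V}f({\cal T}){\cal V}^*b .
$$
It requires $m$ products with each $M_j$.

Krylov subspaces are invariant under shifts and scalings. We may therefore replace $M_j$ by
$(M_j-a_jI)/w$ and $f$ by $g(x)=f(\lambda+wx)$. In all proofs we do so, and the spectra of $M_j$ and
$T_j$ then lie in $[0,1]$. If $f$ is given by (\ref{eqn:LS}), then
\begin{equation}\label{eqn:g}
g(x)=\int_{[0,\infty)}e^{-tx}\,\dd\beta(t),\qquad x\ge0,
\end{equation}
with a finite nonnegative measure $\beta$. We write
$$
E(h)=\min_{p\in\PP_{m-1}}\max_{0\le x\le1}|h(x)-p(x)|,\qquad E_k=E\big(g(\cdot+k-1)\big),
$$
so that $W_m=\max_{k\le d}\sqrt k\,E_k$. The following lemma is standard; see \cite{Saad} for $d=1$
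and \cite[Theorem 4.3]{Kressner} for $d=2$.

\begin{lemma}\label{lem:poly}
If $h$ is continuous on $[0,d]$ and $P$ is a polynomial of degree less than $m$ in each of $d$
variables, then
$$
\|h({\cal A})b-{\cal V}h({\cal T}){\cal V}^*b\|\le
2\max_{x\in[0,1]^d}|h(x_1+\cdots+x_d)-P(x)| .
$$
\end{lemma}

\begin{proof}
For $i<m$ we have $M_j^ib_j=V_jT_j^iV_j^*b_j$. Hence $P$, evaluated at the $d$ commuting terms of
$\cal A$ and applied to $b$, gives the same vector as its projected counterpart. Subtract this vector
from both terms and apply the spectral theorem to each.
\end{proof}

We shall also use the classical dual description of $E$. For $0\le y_0<\cdots<y_m\le1$, let
$\omega_i=\prod_{l\ne i}(y_i-y_l)$ and $\nu_i=|\omega_i|^{-1}/\sum_l|\omega_l|^{-1}$. The normalized
divided difference
$$
\Lambda_y(h)=(-1)^m\sum_{i=0}^m{\rm sign}(\omega_i)\,\nu_i\,h(y_i)
$$
vanishes on $\PP_{m-1}$. The alternation theorem \cite{Cheney} and the Hermite--Genocchi formula give
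\begin{equation}\label{eqn:dual}
E(h)=\max_y|\Lambda_y(h)|,\qquad \Lambda_y(h)=\int_0^1(-1)^mh^{(m)}\,\dd B_y
\end{equation}
for real $h\in C^m[0,1]$, where $B_y$ is a nonnegative measure. Consequently,
\begin{equation}\label{eqn:comp}
0\le(-1)^mh_1^{(m)}\le(-1)^mh_2^{(m)}\ \mbox{ on }[0,1]\quad\Longrightarrow\quad E(h_1)\le E(h_2).
\end{equation}
Thus $E(g)$ does not increase if we shift $g$ to $g(\cdot+s)$ with $s\ge0$, or restrict $\beta$ to a
subset.

\section{The case of the matrix exponential}\label{sec:exp}
For the function $e^{-tx}$ the error vector is
$$
\delta(t)=u_1\otimes\cdots\otimes u_d-v_1\otimes\cdots\otimes v_d,\qquad
u_j=e^{-tM_j}b_j,\quad v_j=V_je^{-tT_j}V_j^*b_j .
$$
As in \cite{DK}, we work with the Chebyshev expansion
$$
e^{-tx}=\frac{c_0}2+\sum_{k\ge1}c_k\cos2k\phi,\qquad x=\sin^2\phi,\quad0\le\phi\le\frac\pi2,
$$
where $c_k=c_k(t)=2e^{-t/2}I_k(t/2)$ and $I_k$ is the modified Bessel function. Note that
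$\cos2k\phi$ is a polynomial of degree $k$ in $x$. For $t>0$ the $c_k$ are positive and decreasing in
$k$, and they satisfy $c_{k-1}-c_{k+1}=(4k/t)c_k$ and $c_k\ge2e^{-t/2}(t/4)^k/k!$
\cite[Chapter 10]{NIST}. For $k\ge1$ it follows that
\begin{equation}\label{eqn:bessel}
\frac{c_{k-1}}{1+4k/t}\le c_k\le\frac t{4k}c_{k-1},\qquad
\sum_{i>k}c_i\le\frac t{2k}c_k,\qquad c_k\le\frac1k .
\end{equation}
Indeed, the first estimate comes directly from the recurrence, the second from
$\sum_{i>k}(4i/t)c_i=c_k+c_{k+1}$, and the third from $\sum_{i\ge1}c_i\le1$.

\subsection{Intermediate values of $t$}
The next lemma is the reason why the errors of the $d$ summands do not accumulate.

\begin{lemma}\label{lem:prod}
Let $\varepsilon,y_1,\dots,y_d\in[0,1]$ and $|y_j-p_j|\le\varepsilon(1-y_j)$ for all $j$. Then
$$
\Big|\prod_jy_j-\prod_jp_j\Big|\le\min\Big\{\varepsilon,\ \
\varepsilon^2+\sum_j|y_j-p_j|\prod_{i\ne j}y_i\Big\}.
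$$
\end{lemma}

\begin{proof}
Expand $\prod_j(y_j+(p_j-y_j))$ as a sum over the sets $U$ of indices for which the second summand is
chosen. The term for $U$ has modulus at most
$\varepsilon^{|U|}\prod_{j\in U}(1-y_j)\prod_{j\notin U}y_j$, and the coefficients of
$\varepsilon^{|U|}$ in these bounds add up to one. Summing over $|U|\ge1$ gives the first estimate.
Keeping the terms with $|U|=1$ and summing over $|U|\ge2$ gives the second.
\end{proof}

We therefore look for approximations of $e^{-tx}$ whose error is bounded by a multiple of
$1-e^{-tx}$. Set
$$
r(t)=\max\{1,t/m\}\,c_m(t).
$$

\begin{lemma}\label{lem:pt}
For $1<t\le2m^2$ there is $p_t\in\PP_{m-1}$, depending piecewise continuously on $t$, such that
$e_t(x)=e^{-tx}-p_t(x)$ satisfies
\begin{equation}\label{eqn:rel}
|e_t(x)|\le28\,r(t)\,(1-e^{-tx}),\qquad0\le x\le1 .
\end{equation}
If $t>m$, then in addition
\begin{equation}\label{eqn:point}
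|e_t(x)|\le r(t)\min\{4/v,\ 12v,\ 24tx\},\qquad v=t\sqrt x/m .
\end{equation}
\end{lemma}

\begin{proof}
First let $1<t\le m$, so that $m\ge2$. For each $n\ge1$, replace $\cos2(m-1+n)\phi$ in the Chebyshev
expansion by $(n+1)\cos2(m-1)\phi-n\cos2(m-2)\phi$, and call the result $p_t$. With $z=e^{2i\phi}$,
the difference between the two expressions is the real part of
$$
z^{m-2}\big(z^{n+1}-(n+1)z+n\big)=z^{m-2}(z-1)^2\sum_{l=0}^{n-1}(n-l)z^l .
$$
Since $|z-1|^2=4x$, its modulus is at most $2n(n+1)x$. By (\ref{eqn:bessel}),
$c_{m-1+n}\le4^{1-n}c_m$. Hence
$$
|e_t(x)|\le2c_mx\sum_{n\ge1}n(n+1)4^{1-n}\le10c_mx\le16c_m(1-e^{-tx}).
$$

Now let $m<t\le2m^2$, and put $\ell=2m-1$. Obtain $p_t$ by replacing each $\cos2k\phi$ with
$\cos2\bar k\phi$, where $\bar k\equiv k\pmod\ell$ and $|\bar k|\le m-1$. This is the usual aliasing
rule for trigonometric interpolation. We pass from $k$ to $\bar k$ in steps of $\ell$, using
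$$
\cos2(m+j)\phi-\cos2(m+j-\ell)\phi=-2\sin\ell\phi\,\sin(2j+1)\phi,\qquad j\ge0 .
$$
This gives
$$
e_t(x)=-2\sin\ell\phi\ \Sigma,\qquad\Sigma=\sum_{j\ge0}D_j\sin(2j+1)\phi,\qquad
D_j=\sum_{l\ge0}c_{m+j+l\ell}.
$$
The $D_j$ decrease to zero. By monotonicity of the $c_k$ and (\ref{eqn:bessel}),
$$
D_j\le c_{m+j}+\frac1\ell\sum_{i>m+j}c_i\le\Big(1+\frac t{2m\ell}\Big)c_{m+j}\le2c_{m+j}.
$$
The sums $\sum_{j<n}\sin(2j+1)\phi=\sin^2n\phi/\sin\phi$ lie in $[0,1/\sqrt x]$, so summation by parts
yields $|\Sigma|\le D_0/\sqrt x\le2c_m/\sqrt x$. Next, (\ref{eqn:bessel}) shows that
$\sum_jjc_{m+j}=\sum_{n\ge0}\sum_{i>m+n}c_i\le\frac t{2m}\sum_jc_{m+j}$. Therefore
$$
|\Sigma|\le2\sqrt x\sum_{j\ge0}(2j+1)c_{m+j}
\le2\sqrt x\Big(1+\frac tm\Big)\Big(1+\frac t{2m}\Big)c_m\le6\sqrt x\Big(\frac tm\Big)^2c_m .
$$
The two bounds for $\Sigma$, together with $|\sin\ell\phi|\le\min\{1,2m\sqrt x\}$, give
(\ref{eqn:point}). Finally, $\min\{4/v,12v\}\le7$, and $\min\{7,24u\}\le28(1-e^{-u})$ for $u\ge0$. This
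proves (\ref{eqn:rel}).
\end{proof}

Let $\varepsilon_t=28r(t)$. Define $P_t(x)=\prod_jp_t(x_j)$ if $\varepsilon_t\le1$, and $P_t=0$
otherwise. For $x\in[0,1]^d$ and $S=x_1+\cdots+x_d$ we then have
\begin{equation}\label{eqn:Pt}
|e^{-tS}-P_t(x)|\le\min\Big\{\varepsilon_t,\ \ \varepsilon_t^2+\sum_j|e_t(x_j)|\,e^{-t(S-x_j)}\Big\}.
\end{equation}
This is Lemma~\ref{lem:prod} if $\varepsilon_t\le1$, and it is trivial otherwise. By
Lemma~\ref{lem:poly} we obtain an explicit bound in which $d$ does not appear.

\begin{proposition}\label{prop:mid}
For $1<t\le2m^2$ and every $d$, it holds that $\|\delta(t)\|\le56\,r(t)$.
\end{proposition}

\subsection{Small values of $t$}
For $t\le1$ the damping is weak, and we exploit the near orthogonality of the errors in different
directions.

\begin{proposition}\label{prop:small}
Let $s_j=b_j^*M_jb_j\in[0,1]$ and $s=s_1+\cdots+s_d$. For $0\le t\le1$,
$$
\|\delta(t)\|\le300\,c_m(t)\,\sqrt s\,e^{-ts/4}.
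$$
\end{proposition}

\begin{proof}
Put $\eta=(t/4)^m/m!$, so that $\eta\le c_m(t)$ and $m\eta\le t/4$. We first show that
\begin{equation}\label{eqn:one}
\|u_j-v_j\|\le8\eta\sqrt{s_j},\qquad0\le\|u_j\|^2-\|v_j\|^2\le32\,\eta\,t\,s_j .
\end{equation}
If $K_m(M_j,b_j)$ has dimension less than $m$, it is invariant and $u_j=v_j$. Otherwise let $\pi$ be
the characteristic polynomial of $T_j$. We use three standard facts \cite{Saad,GM}. First,
$v_j=p(M_j)b_j$, where $p$ interpolates $e^{-tx}$ at the zeros of $\pi$. Second, $\|v_j\|^2$ is the
$m$-point Gauss approximation of $\|u_j\|^2=b_j^*e^{-2tM_j}b_j$. Third, $\pi$ minimizes
$\rho=\|\pi(M_j)b_j\|$ among monic polynomials of degree $m$. The remainder formulas for interpolation
and Gauss quadrature give
$$
\|u_j-v_j\|\le\frac{t^m}{m!}\rho,\qquad0\le\|u_j\|^2-\|v_j\|^2\le\frac{(2t)^{2m}}{(2m)!}\rho^2 .
$$
Comparing $\pi$ with $x$ times the monic Chebyshev polynomial of degree $m-1$ on $[0,1]$, we get
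$\rho\le8\cdot4^{-m}\|M_jb_j\|\le8\cdot4^{-m}\sqrt{s_j}$. Since $4^m\le2m\binom{2m}m$, the last bound
in the display is at most $128m\eta^2s_j$, and (\ref{eqn:one}) follows.

Let $u$ and $v$ be the Kronecker products of the $u_j$ and of the $v_j$. The inner products $u_j^*v_j$
are real, and
$$
\|\delta(t)\|^2=(\|u\|-\|v\|)^2+2(\|u\|\,\|v\|-u^*v).
$$
Both differences are differences of products, which we telescope. Using $\|v_j\|\le\|u_j\|$,
$\|u_j\|^2\ge e^{-2}$ and (\ref{eqn:one}), we find
\begin{align*}
0\le\|u\|-\|v\|&\le\|u\|\sum_j\frac{\|u_j\|^2-\|v_j\|^2}{\|u_j\|^2}\le32e^2\eta\,ts\,\|u\|,\\
2(\|u\|\,\|v\|-u^*v)&\le\|u\|^2\sum_j\frac{\|u_j-v_j\|^2}{\|u_j\|^2}\le64e^2\eta^2s\,\|u\|^2 .
\end{align*}
By convexity, $\|u_j\|^2\le1-(1-e^{-2t})s_j\le e^{-0.8ts_j}$. As $t\le\sqrt t$, we conclude that
$$
\|\delta(t)\|\le\eta\sqrt s\,\big(32e^2\sqrt{ts}+8e\big)e^{-0.4ts}.
$$
The claim follows because $\sqrt z\,e^{-0.15z}\le1.11$ for $z\ge0$.
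\end{proof}

\section{Completely monotonic functions}\label{sec:cm}
As in \cite{BS}, the starting point is the representation
\begin{equation}\label{eqn:int}
f({\cal A})b-x_m^\otimes=\int_{[0,\infty)}\delta(t)\,\dd\beta(t).
\end{equation}
To compare it with $W_m$, we need to know how much mass $\beta$ can have in each range of $t$ when
$E(g)$ is given.

\subsection{Best approximation on one interval}
Estimates like the following one are well known for cosine series with monotone coefficients; see,
e.g., \cite{Tikhonov}. We include the short proof.

\begin{lemma}\label{lem:fejer}
Let $h$ be real and continuous on $[0,1]$, and let $\hc_k$ be the coefficient of $\cos2k\phi$ in its
Chebyshev expansion. If $\hc_m\ge\hc_{m+1}\ge\cdots\ge0$, then for every $n\ge1$
$$
\frac n2\,\hc_{m+2n-2}\le E(h)\le\sum_{k\ge m}\hc_k .
$$
\end{lemma}

\begin{proof}
The upper bound follows by truncation. For the lower bound, let $\theta=2\phi$ and
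$$
K(\theta)=\sum_{|j|<n}\Big(1-\frac{|j|}n\Big)\cos(m+n-1+j)\theta .
$$
This is $\cos(m+n-1)\theta$ times the Fej\'er kernel, so $\frac1\pi\int_0^\pi|K|\,\dd\theta\le1$. It is
orthogonal to $\PP_{m-1}$. Hence
$E(h)\ge\frac1\pi\int_0^\pi hK\,\dd\theta=\frac12\sum_{|j|<n}(1-|j|/n)\,\hc_{m+n-1+j}$, and the weights
in this sum add up to $n$.
\end{proof}

The lemma applies to (\ref{eqn:g}), for which $\hc_k=\int c_k\,\dd\beta$.

\begin{lemma}\label{lem:mass}
For $g$ as in (\ref{eqn:g}) the following hold:
\begin{enumerate}
\item[i)] $\int c_m(t)\,e^{-(k-1)t}\,\dd\beta(t)\le2E_k$ for $k\ge1$;
\item[ii)] $\int_{(R,2R]}r(t)\,\dd\beta(t)\le174\,E_1$ for $m\le R\le2m^2$;
\item[iii)] $\beta\big((2m^2,\infty)\big)\le18\,E_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part i) is Lemma~\ref{lem:fejer} with $n=1$ and $h=g(\cdot+k-1)$.

For ii), take $n=\lceil R/(16m)\rceil$, so that $2n-2<R/(8m)\le m$. For $t>R$, the first inequality in
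(\ref{eqn:bessel}) gives $c_{m+2n-2}\ge c_m\exp(-(2n-2)8m/R)\ge c_m/e$. The integral is therefore at
most $(2R/m)\,e\,\hc_{m+2n-2}\le4eRE_1/(mn)\le64eE_1$.

For iii), let $h$ be the part of $g$ that comes from $t>2m^2$. Put $B=h(0)$ and
$\epsilon=E(h)\le E_1$. The best approximation $p$ of $h$ satisfies $|p-B/2|\le B/2+\epsilon$ on $[0,1]$,
so $|p'|\le m^2(B+2\epsilon)$ by Markov's inequality \cite{Cheney}. At $x=1/(4m^2)$ we obtain
$$
(1-e^{-1/2})B\le h(0)-h(x)\le2\epsilon+(B+2\epsilon)/4,
$$
whence $B\le18\epsilon$.
\end{proof}

\subsection{Upper bounds}
We begin with the bound that is useful for small $d$.

\begin{proposition}\label{prop:2d}
For a Laplace--Stieltjes function, ${\cal E}_m\le2d\,E_1$.
\end{proposition}

\begin{proof}
Write $\delta(t)=\sum_jv_1\otimes\cdots\otimes v_{j-1}\otimes(u_j-v_j)\otimes u_{j+1}\otimes\cdots
\otimes u_d$, and fix $j$. Expand the $v_i$ in Ritz vectors and the $u_i$ in eigenvectors. The product
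of the factors with $i\ne j$ becomes $\sum_l\zeta_le^{-t\theta_l}z_l$, where the $z_l$ are orthonormal,
$\theta_l\ge0$, $\sum_l|\zeta_l|^2=1$, and none of these quantities depends on $t$. After integration
against $\beta$, the vector that multiplies $\zeta_lz_l$ is the Lanczos error for
$g(M_j+\theta_lI)b_j$. By Lemma~\ref{lem:poly} with $d=1$ and (\ref{eqn:comp}), its norm is at most
$2E_1$. Thus each of the $d$ terms contributes at most $2E_1$ to (\ref{eqn:int}).
\end{proof}

For a bound that is uniform in $d$, we split (\ref{eqn:int}) into the integrals over $[0,1]$, $(1,m]$,
$(m,2m^2]$ and $(2m^2,\infty)$. We denote their norms by ${\cal I}_1,\dots,{\cal I}_4$.

\begin{lemma}\label{lem:124}
It holds that ${\cal I}_1\le1200\,W_m$, ${\cal I}_2\le112\,E_1$ and ${\cal I}_4\le36\,E_1$.
\end{lemma}

\begin{proof}
With $s\le d$ as in Proposition~\ref{prop:small}, let $k=1+\lfloor s/4\rfloor$. Then $k\le d$ and
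$\sqrt s\,e^{-ts/4}\le2\sqrt k\,e^{-(k-1)t}$. That proposition and Lemma~\ref{lem:mass}(i) give
${\cal I}_1\le1200\sqrt kE_k$. The bound for ${\cal I}_2$ follows from Proposition~\ref{prop:mid} and
Lemma~\ref{lem:mass}(i) with $k=1$. The bound for ${\cal I}_4$ follows from $\|\delta(t)\|\le2$ and
Lemma~\ref{lem:mass}(iii).
\end{proof}

For ${\cal I}_3$, integrating Proposition~\ref{prop:mid} would give one multiple of $E_1$ for each dyadic
range of $t$, and so a factor $\log m$. We avoid this loss by integrating at a fixed point of the cube,
where the contributions of the dyadic ranges are summable.

\begin{lemma}\label{lem:3}
There is an absolute constant $C_0$ such that ${\cal I}_3\le C_0E_1$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:poly} to the part of $g$ that comes from $(m,2m^2]$, with
$P=\int_{(m,2m^2]}P_t\,\dd\beta(t)$. This gives
$$
{\cal I}_3\le2\max_{x\in[0,1]^d}\int_{(m,2m^2]}|e^{-tS}-P_t(x)|\,\dd\beta(t).
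$$
The integrand vanishes at $x=0$ unless $P_t=0$, in which case it is at most $\varepsilon_t^2$; by
continuity it suffices in any case to consider $x\ne0$. Assume by symmetry that $x_1$ is the largest
coordinate. Then $S-x_j\ge S/2$ for $j\ge2$.

In the second bound of (\ref{eqn:Pt}), we estimate the term $j=1$ by the first two alternatives in
(\ref{eqn:point}), and the terms $j\ge2$ by the third. For $\varepsilon_t^2$ we use $r(t)\le t/m^2$,
which follows from (\ref{eqn:bessel}). With $v=t\sqrt{x_1}/m$ and $\chi(u)=\min\{u,1/u\}$, we obtain
\begin{align*}
|e^{-tS}-P_t(x)|&\le r(t)\Big(\min\{4/v,12v\}+24\,tS\,e^{-tS/2}+784\,t/m^2\Big)\\
&\le r(t)\Big(7\chi(t/t_1)+36\chi(t/t_2)+1568\chi(t/t_3)\Big),
\end{align*}
where $t_1=m/\sqrt{3x_1}$, $t_2=3/(2S)$ and $t_3=2m^2$. For the middle term we used
$u^2e^{-3u/4}\le1$.

Cover $(m,2m^2]$ by the intervals $(2^im,2^{i+1}m]$ with $m\le2^im<2m^2$. For any $t_*>0$, the suprema
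of $\chi(t/t_*)$ over these intervals add up to at most $1+2(1+\frac12+\frac14+\cdots)=5$. By
Lemma~\ref{lem:mass}(ii), the integral of $r$ over each interval is at most $174E_1$. The claim
follows with $C_0=2\cdot5\cdot174\cdot1611$.
\end{proof}

\subsection{Lower bounds}
In this subsection we only assume that $(-1)^mf^{(m)}$ is completely monotonic. The construction
combines the weights used by Greenbaum \cite{Greenbaum} for the conjugate gradient method with the
projection onto sums of functions of one variable that is familiar in statistics \cite{Hajek}.

\begin{proposition}\label{prop:low}
There are admissible $M_j$ and $b_j$ for which the distance from $f({\cal A})b$ to the range of
$\cal V$ is at least $W_m$. If $a_j=\lambda/d$ for all $j$, there are also admissible data with
$M_1=\cdots=M_d$ and $b_1=\cdots=b_d$ for which this distance is at least $W_m/e$.
\end{proposition}

\begin{proof}
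Choose $k$ with $W_m=\sqrt kE_k$, and then $y$ with $E_k=\Lambda_y(g(\cdot+k-1))$. By
(\ref{eqn:dual}), the function $\psi(s)=\Lambda_y(g(\cdot+s))$ is nonnegative, nonincreasing and convex
for $s\ge0$, and $\psi(k-1)=E_k$. Let $\nu$ be the probability measure with mass $\nu_i$ at $y_i$, and
let $\mu_0$ be the unit mass at $0$.

Given finitely supported probability measures $\mu_1,\dots,\mu_d$ on $[0,1]$, let $M_j$ be
multiplication by $x_j$ on $L^2(\mu_j)$, and let $b_j=1$. In $L^2(\mu_1\times\cdots\times\mu_d)$ the
vector $f({\cal A})b$ is the function $F=g(x_1+\cdots+x_d)$. The range of $\cal V$ consists of the
polynomials of degree less than $m$ in each variable.

Let $g_j(x_j)$ be the integral of $F$ over all the other variables. Let $\varphi_j$ be the residual of
the orthogonal projection of $g_j$ onto $\PP_{m-1}$ in $L^2(\mu_j)$. The functions $\varphi_j(x_j)$ have
mean zero, so they are mutually orthogonal. They are also orthogonal to the range of $\cal V$, and
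$\langle F,\varphi_j\rangle=\|\varphi_j\|^2$. By Bessel's inequality, the squared distance is at least
$\sum_j\|\varphi_j\|^2$. Moreover, if $\mu_j\ge p\nu$ for some $p>0$, then
$$
\frac{\|\varphi_j\|}{\sqrt p}\ge\|\varphi_j\|_{L^2(\nu)}\ge\Lambda_y(\varphi_j)=\Lambda_y(g_j)
=\int\psi\Big(\sum_{i\ne j}x_i\Big)\prod_{i\ne j}\dd\mu_i(x_i).
$$

For the first claim, take $\mu_j=\nu$ for $j\le k$ and $\mu_j=\mu_0$ for $j>k$. For $j\le k$ the last
integral is at least $\psi(k-1)$, so the distance is at least $\sqrt kE_k$.

For the second claim, take $\mu_j=(1-p)\mu_0+p\nu$ for all $j$. If $k\ge2$, let $p=(k-1)/(d-1)$. The
mean of $\sum_{i\ne j}x_i$ is at most $k-1$, so the integral is at least $\psi(k-1)$ by Jensen's
inequality. The distance is then at least $\sqrt{dp}\,E_k\ge\sqrt{k/2}\,E_k$. If $k=1$, let $p=1/d$.
The sum $\sum_{i\ne j}x_i$ vanishes with probability at least $1/e$, so the integral is at least
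$\psi(0)/e$, and the distance is at least $E_1/e$.
\end{proof}

An adversary argument of the type used by Nemirovsky \cite{Nemirovsky} extends the first claim beyond
Krylov methods.

\begin{proposition}\label{prop:alg}
Let each $M_j$ have order at least $2m$. Consider a deterministic algorithm that is given $f$, $w$, the
$a_j$ and the $b_j$, and that accesses each $M_j$ only through at most $m-1$ adaptively chosen
matrix-vector products. Then its error is at least $W_m$ for some admissible $M_1,\dots,M_d$.
\end{proposition}

\begin{proof}
Let $k$ and $\nu$ be as in the previous proof, and let $J$ be the Jacobi matrix of $\nu$, which has order
$m+1$. Put $M_j=0$ for $j>k$. For $j\le k$ put $M_j=QJQ^*$, where $Q=[q_1,\dots,q_{m+1}]$ depends on $j$,
has orthonormal columns, and has $q_1=b_j$. The other columns are chosen while the algorithm runs. When
it submits its $i$th vector $z_i$ to $M_j$, choose $q_{i+1}$ orthogonal to $q_1,\dots,q_i$ and
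$z_1,\dots,z_i$. At the end, choose the remaining columns orthogonal to all previous columns and all
submitted vectors. The order of $M_j$ is large enough for this.

Since $J$ is tridiagonal, $M_jz_i$ is determined by $q_1,\dots,q_{i+1}$. No answer involves $q_{m+1}$.
The $2^k$ problems obtained by changing the signs of the last columns thus lead to the same output.
They also share the range of $\cal V$, and the mean of their solutions is the orthogonal projection of
any one solution onto this range. By the previous proof, each solution is at distance at least $W_m$
from the mean. The average squared distance of the solutions from the output is no smaller than that
from their mean, so the error is at least $W_m$ for one of the problems.
\end{proof}

\subsection{The order of the worst-case error}
We can now state the main result.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property. Let $d,m\ge1$, $w>0$ and
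$\lambda=a_1+\cdots+a_d>0$. Let $f$ be a Laplace--Stieltjes function or, more generally, a real function
on $(0,\infty)$ such that $f^{(m)}$ or $-f^{(m)}$ is completely monotonic. Let ${\cal E}_m$ be the
supremum of $\|f({\cal A})b-x_m^\otimes\|$ over all Hermitian $M_j$ with spectrum in $[a_j,a_j+w]$ and
all unit vectors $b_j$. Then, with $W_m$ as in (\ref{eqn:W}),
$$
W_m\le{\cal E}_m\le C\,W_m,\qquad\quad
{\cal E}_m\le2d\min_{p\in\PP_{m-1}}\max_{\lambda\le x\le\lambda+w}|f(x)-p(x)| .
$$
If $a_j=\lambda/d$ and the supremum is restricted to $M_1=\cdots=M_d$ and $b_1=\cdots=b_d$, it is still
at least $W_m/e$.
\end{theorem}

\begin{proof}
After a change of sign, we may assume that $(-1)^mf^{(m)}(x)=\int e^{-\tau x}\,\dd\varrho(\tau)$ with
$\varrho\ge0$. The lower bounds follow from Proposition~\ref{prop:low}. For Laplace--Stieltjes functions
the upper bounds follow from Lemmas~\ref{lem:124} and~\ref{lem:3}, the inequality $E_1\le W_m$, and
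Proposition~\ref{prop:2d}.

In the general case, consider for $\epsilon>0$ the Laplace--Stieltjes function
$$
f_\epsilon(x)=\int(\tau+\epsilon)^{-m}e^{-(\tau+\epsilon)x}\,\dd\varrho(\tau).
$$
It satisfies $f_\epsilon^{(m)}=e^{-\epsilon x}f^{(m)}$. Hence the uniform distance from $f-f_\epsilon$ to
$\PP_{m-1}$ on $[\lambda,\lambda+dw]$ tends to zero with $\epsilon$. The quantities ${\cal E}_m$, $W_m$
and $E_1$ are seminorms in $f$, and each is bounded by a multiple of the distance to $\PP_{m-1}$ on
that interval; for ${\cal E}_m$ this follows from Lemma~\ref{lem:poly}. The upper bounds therefore pass
to the limit.
\end{proof}

\begin{remark}
{\rm For $d=2$ the theorem gives $E_1\le{\cal E}_m\le4E_1$. The error is thus governed by the
approximation of $f$ on the lower half of the spectral interval of $\cal A$. This quantifies, for every
completely monotonic function, the acceleration by a shift that was observed in \cite{BS}.}
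\end{remark}

\begin{example}
{\rm For $f(x)=e^{-\tau x}$ with $\tau>0$ we have $E_k=e^{-(k-1)\tau w}E_1$. The maximum of
$\sqrt k\,e^{-(k-1)\tau w}$ over $k\le d$ has order $\min\{d,1+1/(\tau w)\}^{1/2}$. If $\tau w\ge1$, the
worst-case error for any number of summands is therefore of the same order as for one matrix with
spectrum in $[\lambda,\lambda+w]$. As $\tau$ decreases, the maximum in (\ref{eqn:W}) moves through the
intervals $J_k$, and for $\tau w\le1/d$ the full factor $\sqrt d$ appears.}
\end{example}

\section{The case of power functions}\label{sec:pow}
We return to the measures $\tau^{-\gamma}\dd\tau$ of \cite{BS}. For $\gamma\in\RR$ and $m>\gamma-1$,
define $f_\gamma$, up to an element of $\PP_{m-1}$, by
$$
(-1)^mf_\gamma^{(m)}(x)=\int_0^\infty\tau^{m-\gamma}e^{-\tau x}\,\dd\tau
=\Gamma(m+1-\gamma)\,x^{\gamma-m-1}.
$$
For $\gamma<1$ this is the Laplace--Stieltjes function $\Gamma(1-\gamma)x^{\gamma-1}$. Other examples are
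$f_1(x)=-\log x$ and $f_{3/2}(x)=-2\sqrt{\pi x}$. Let
$$
\hk=1+\frac w\lambda,\qquad q=\frac{\sqrt{\hk}-1}{\sqrt{\hk}+1}.
$$
The symbols $\asymp$, $\lesssim$ and $\gtrsim$ will hide positive factors that depend only on $\gamma$.
The asymptotic behavior of $E_1$ for fixed $\hk$ and $m\to\infty$ goes back to Bernstein
\cite{Bernstein}. We need the following uniform version, which is proved in the appendix.

\begin{lemma}\label{lem:pow}
Let $f=f_\gamma$. If $\gamma\ge1$, assume that $m\ge\max\{2\gamma,\sqrt{\hk}\}$. Then
$$
E_1\asymp\lambda^{\gamma-1}\big(1+m/\sqrt{\hk}\big)^{-\gamma}q^m .
$$
Moreover, for $0<\gamma\le1$ and all $m\ge1$, it holds that
$E_1\le2\lambda^{\gamma-1}(\sqrt{\hk}/m)^\gamma q^m$.
\end{lemma}

\begin{corollary}\label{cor:pow}
Let $f=f_\gamma$. If $\gamma\ge1$, assume that $m\ge\max\{2\gamma,\sqrt{\hk}\}$. Then for every $d$
$$
{\cal E}_m\asymp\lambda^{\gamma-1}\Big(1+\frac m{\sqrt{\hk}}\Big)^{-\gamma}q^m\,
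\min\Big\{d,\,1+\frac\lambda{mw}\Big\}^{1/2},
$$
also when the summands and the vectors $b_j$ are required to be identical. Moreover, for
$0<\gamma\le1$ and all $m\ge1$, it holds that
${\cal E}_m\le4d\,\lambda^{\gamma-1}(\sqrt{\hk}/m)^\gamma q^m$.
\end{corollary}

\begin{proof}
Let $K=1+\lambda/(mw)$. By Theorem~\ref{th:main} and Lemma~\ref{lem:pow}, it suffices to show that
$W_m\asymp\min\{d,K\}^{1/2}E_1$. The derivative $g^{(m)}$ is a multiple of $(\lambda+wx)^{-n}$ with
$n=m+1-\gamma\ge m/2$. Hence (\ref{eqn:comp}) gives
$$
\Big(1+\frac{(k-1)w}\lambda\Big)^{-n}\le\frac{E_k}{E_1}\le\Big(1+\frac{(k-1)w}{\lambda+w}\Big)^{-n}
\le\Big(1+\frac{k-1}K\Big)^{-1/2}.
$$
The upper estimate shows that $\sqrt kE_k\le\min\{d,K\}^{1/2}E_1$ for $k\le d$. For
$k=\min\{d,\lfloor K\rfloor\}$, the lower estimate gives $E_k\ge(1+1/m)^{-n}E_1\gtrsim E_1$.
\end{proof}

\begin{remark}
{\rm In the setting of (\ref{eqn:BS}) we have $d=2$ and $\lambda=2\lambda_{\min}(M_1)$, and the two
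definitions of $\hk$ agree. Since $q\le\exp(-2/\sqrt{\hk})$, Corollary~\ref{cor:pow} contains
(\ref{eqn:BS}) and improves it by the factor $(1+m/\sqrt{\hk})^{-\gamma}$. It also shows that, in the
worst case, only the constant can be improved further. We note that the explicit bound preceding
(\ref{eqn:BS}) in the arXiv version of \cite{BS} has a term that decays like
$\exp(-2m\sqrt{0.8/(\hk-1)})$, up to a power of $m$. For $\hk>5$ this is slower than the rate in
(\ref{eqn:BS}); our proof does not use that bound.}
\end{remark}

\begin{example}
{\rm Let $f(x)=x^{-1/2}$, and let all summands have spectrum in $[a,\kappa a]$ with $a>0$ and
$\kappa\ge2$. Then $\hk=1+(\kappa-1)/d$, and Corollary~\ref{cor:pow} becomes
$$
{\cal E}_m\asymp(da)^{-1/2}\,\Big(1+\frac m{\sqrt{\hk}}\Big)^{-1/2}\Big(1+\frac d{m\kappa}\Big)^{1/2}q^m .
$$
The errors of the individual summands begin to accumulate only when $d$ exceeds $m\kappa$.}
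\end{example}

\section{Conclusions}\label{sec:con}
For completely monotonic functions of positive definite Kronecker sums and vectors of rank one, we have
determined the worst-case error of tensorized polynomial Krylov approximation up to an absolute
constant. The error is described by $d$ approximation problems in one variable. No deterministic method
that uses fewer products with each summand improves on it by more than that constant.

The result concerns Hermitian summands and a common interval length $w$. If the lengths differ, the
upper bounds hold with the largest one, but we do not claim that they are then sharp. The best value of
$C$ remains open, as do corresponding results for rational Krylov subspaces.

\section*{Appendix}
This appendix contains the proof of Lemma~\ref{lem:pow}. Put $L=1/(1-q)=(\sqrt{\hk}+1)/2$, so that
$1<L\le\sqrt{\hk}\le2L$. We apply Lemma~\ref{lem:fejer} with $n=\max\{1,\lfloor L/2\rfloor\}$. Then
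$n\asymp L$ and $q^{2n-2}\ge1/4$, because $(1-1/L)^L\ge1/4$ for $L\ge2$.

{\it The case $\gamma<1$.} Let $\sigma=1-\gamma>0$, and write $(1-z)^{-\sigma}=\sum_jA_jz^j$, where
$A_j\asymp(1+j)^{\sigma-1}$. Since $\lambda+wx=\lambda L^2|1-qe^{2i\phi}|^2$, the Chebyshev coefficients
of $g$ are
$$
\hc_k=2\Gamma(\sigma)\lambda^{-\sigma}L^{-2\sigma}\sum_{j\ge0}A_jA_{j+k}\,q^{2j+k}.
$$
Keeping only the terms with $j<n$, we obtain the lower bound
$$
E_1\ge\frac n2\hc_{m+2n-2}\gtrsim\lambda^{-\sigma}L^{-2\sigma}n^{\sigma+1}(m+n)^{\sigma-1}q^m
\asymp\lambda^{-\sigma}(1+m/L)^{\sigma-1}q^m .
$$
If $m<L/2$, then $q^m\ge1/2$, and the upper bound follows from $E_1\le g(0)$. If $m\ge L/2$, then
$A_{m+l}\lesssim m^{\sigma-1}(1+l/L)^\sigma$ for $l\ge0$. In $\sum_{i\ge0}\hc_{m+i}$ we group the terms
according to $l=i+j$ and use $q\le e^{-1/L}$. This gives
$$
E_1\lesssim\lambda^{-\sigma}L^{-2\sigma}m^{\sigma-1}q^m\sum_{l\ge0}(1+l)^\sigma(1+l/L)^\sigma e^{-l/L}
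\lesssim\lambda^{-\sigma}(m/L)^{\sigma-1}q^m .
$$

{\it The case $\gamma\ge1$ and the explicit bound.} For $0<\gamma<m+1$ the beta integral gives
$$
f_\gamma^{(m)}(x)=\frac1{\Gamma(\gamma)}\int_0^\infty s^{\gamma-1}\,
\frac{\dd^m}{\dd x^m}\frac1{x+s}\,\dd s .
$$
For $k\ge m$, the coefficient $\hc_k$ is a continuous linear functional of the $m$th derivative, so it
can be computed under the integral sign. Write $\lambda+s=\frac w2(\cosh\xi-1)$. The $k$th Chebyshev
coefficient of $1/(\lambda+s+wx)$ is $4e^{-k\xi}/(w\sinh\xi)$, and $s=0$ corresponds to $e^{-\xi}=q$. With
$u=\xi+\log q$ we obtain
$$
\hc_k=\frac{2q^k}{\Gamma(\gamma)}\int_0^\infty s(u)^{\gamma-1}e^{-ku}\,\dd u,\qquad
s(u)=\lambda\sqrt{\hk}\,\sinh u+\Big(\lambda+\frac w2\Big)(\cosh u-1).
$$
These coefficients are positive and decreasing, and
$$
1\le\frac{s(u)}{\lambda\sqrt{\hk}\,u}\le e^u\big(1+\sqrt{\hk}\,u\big).
$$
For $0<\gamma\le1$, the left inequality yields $\hc_k\le2(\lambda\sqrt{\hk})^{\gamma-1}k^{-\gamma}q^k$.
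Summing over $k\ge m$ and using $L\le\sqrt{\hk}$ proves the explicit bound. For $\gamma\ge1$ and
$k\ge\max\{2\gamma,\sqrt{\hk}\}$, both inequalities and the substitution $u=z/k$ yield
$\hc_k\asymp(\lambda\sqrt{\hk})^{\gamma-1}k^{-\gamma}q^k$. Since $m+2n-2\le2m$, both sides of
Lemma~\ref{lem:fejer} then have order $\lambda^{\gamma-1}(\sqrt{\hk}/m)^\gamma q^m$. This completes the
proof.

\end{document}
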